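# An Adaptation Barrier for Rational Crowds in Online Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work asks how quickly a crowd of rational agents can react to a change of the true hypothesis when its members see one another's decisions but not their beliefs. We consider two hypotheses, a single change occurring at rate $\varepsilon\to0$, conditionally independent data, and decisions visible to everyone. It is shown that: *i)* if the log-likelihood ratios are bounded in magnitude by $M$, every agent needs expected time at least $(1-o(1))\log(1/\varepsilon)/(eM)$ to adapt, *whatever the number of agents*, although a large crowd of identical agents following a prescribed protocol makes at most four expected errors per agent; *ii)* for identical myopic agents with finitely valued data and generic $\varepsilon$, the infinite-crowd limit alternates silence with periodic bursts of dissent, and for symmetric data it meets the bound within a factor $e/2$; *iii)* for Gaussian data with divergence $D$ and $\varepsilon^{-a}$ agents, the adaptation time is asymptotic to $(\sqrt{1+a}-\sqrt a)^2\log(1/\varepsilon)/D$ for every $a>0$.

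## I. Introduction

Social learning can make a network accurate at the cost of making it slow to change its mind. Bordignon, Matta and Sayed [1] traced this inertia to an update rule that never forgets, and removed it with their Adaptive Social Learning (ASL) strategy, studied further in [2]. Their agents exchange beliefs. In many societies, only decisions are visible. One may hope that inertia then disappears if the agents are Bayesian, know that the world can change, and are numerous enough.

Consider a town in which a dry season ends with probability $10^{-3}$ per day. Every day, each inhabitant takes a reading that is correct with probability $0.6$, and announces the more probable season. In a very large town, one day's readings determine the season almost surely. Yet all inhabitants announce "dry" for fourteen days, whatever they read. On the fifteenth day a small fraction dissents, and the size of that fraction reveals the truth. If the season has not ended, the cycle restarts. The town is at least a week late on average.

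We prove that a delay of this kind cannot be avoided. Information leaves the crowd only through dissent. A rational agent dissents only if some past change time, not yet refuted in public, would explain its data. Under that change time, dissent would be about $1/\varepsilon$ times more frequent. Hence, dissent that is frequent enough to be useful refutes the change time that justified it, together with all nearby ones. New candidate change times appear only at the rate of one per step, and this limits how often the crowd can learn.

For a *fixed* hypothesis, Harel et al. [3] and Huang, Strack and Tamuz [4] bounded the error exponent of rational agents independently of their number. The idea that a reliable consensus suppresses the signals that sustain it is theirs. Brandl [5] showed that such a bound holds for arbitrary strategies, and [6], [7] proved strict gains over isolation. These exponents are computed for a fixed crowd as time diverges. Our bound is uniform in the crowd size at a given $\varepsilon$, and it is false for arbitrary strategies.

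Changing hypotheses have been studied with agents who act once [8]–[10], and with real-valued actions [11]. The survey [12, Sec. 13.3] asks how quickly the prevailing action responds to a change. Long silences ended by a revealing burst occur in [13], and the role of the earliest decider in a crowd is examined in [14], both for a fixed hypothesis. We know of no earlier size-independent bound on the adaptation time of long-lived agents who share decisions.

The contributions, for the model of Sec. II, are: *i)* the barrier for bounded evidence (Theorem 1); *ii)* the periodic behavior of very large crowds with finitely valued data, which shows how tight the barrier is (Theorem 2); *iii)* the exact adaptation time of Gaussian crowds of any polynomial size (Theorem 3). The proofs are in the appendices.

## II. Learning from Decisions

The true hypothesis at time $i=1,2,\ldots$ is $\theta_i=\mathbb 1\{i\ge\nu\}$, where
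$$\mathbb P(\nu=s)=\varepsilon(1-\varepsilon)^{s-1},\qquad \Lambda\triangleq\log(1/\varepsilon).$$
We write $\mathbb P_s$ for the law given $\nu=s$, and $\mathbb P_\infty$ for the law with no change.

There are $N$ agents. Given $\nu$, the observations $\xi_{k,i}$ are independent across agents and time, with likelihood $L_k(\cdot|\theta_i)$. The two likelihoods of each agent are mutually absolutely continuous. Let
$$x_{k,i}\triangleq\log\frac{L_k(\xi_{k,i}|1)}{L_k(\xi_{k,i}|0)},\qquad S_k(s,i)\triangleq\sum_{j=s}^i x_{k,j},$$
with empty sums equal to zero.

**Assumption 1 (One informative agent).** The Bhattacharyya coefficient $\mathbb E_\infty[e^{x_{1,i}/2}]$ of agent 1 is at most a fixed $\rho\in(0,1)$. □

**Assumption 2 (Bounded evidence).** For fixed $M>0$ and $0<\kappa\le1$, all agents satisfy $-\kappa M\le x_{k,i}\le M$. □

The Laplace models of [1] satisfy Assumption 2. Theorem 3 does not use it.

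### A. Rational Strategies

Let $h_i$ be the public history of all decisions up to time $i$. The information $\mathcal I_{k,i}$ of agent $k$ consists of $h_{i-1}$, its observations up to time $i$, and an independent private random seed. Its decision $y_{k,i}\in\{0,1\}$ is a function of $\mathcal I_{k,i}$. We say that it *dissents* when $y_{k,i}=1$.

For $0<\gamma\le1/2$, a strategy profile is *$\gamma$-rational* if
$$\mathbb P(\theta_i=y_{k,i}\mid\mathcal I_{k,i})\ge\gamma\quad\text{a.s., for all }k,i.\tag{1}$$
Myopic Bayesian agents, who choose the more probable hypothesis, satisfy (1) with $\gamma=1/2$.

**Remark 1 (Forward-looking agents).** Suppose that agents minimize their errors discounted by a fixed $\beta<1$. For small $\varepsilon$, every Nash equilibrium satisfies (1) with $\gamma=(1-\beta)/4$. Indeed, a decision with posterior probability below $\gamma$ costs at least $3/4$. Taking the opposite decision from then on costs at most $\sum_{n\ge0}\beta^n(\gamma+n\varepsilon)=1/4+O(\varepsilon)$. Similar arguments appear in [4], [6]. □

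### B. Performance Measures

The *adaptation time* of agent $k$ and the *reaction time* of the crowd are
$$\mathcal T_k\triangleq\mathbb E\sum_{i\ge\nu}\mathbb 1\{y_{k,i}=0\},\qquad \sigma\triangleq\min\{u\ge1:\text{some agent dissents at time }\nu+u-1\}.$$
Note that $\mathcal T_k\ge\mathbb E\sigma-1$ for every $k$.

## III. The Adaptation Barrier

For $0<z<1$, let
$$F_\kappa(z)\triangleq\begin{cases}z,& z\le1-\kappa,\\ 1-\kappa+\log\dfrac{\kappa}{1-z},& z>1-\kappa,\end{cases}\qquad c_\kappa\triangleq\frac{(1-\kappa)^2}{2}+\kappa e^{-\kappa}.$$
The constant $c_\kappa$ decreases from $1/2$ to $1/e$ as $\kappa$ goes from $0$ to $1$.

**Theorem 1 (Adaptation barrier).** *Under Assumptions 1 and 2, fix $\gamma$ and $z\in(0,1)$. As $\varepsilon\to0$, uniformly over all $N\ge1$, all admissible likelihoods and all $\gamma$-rational profiles,*
$$\mathbb P(\sigma\le z\Lambda/M)\le F_\kappa(z)+o(1).\tag{2}$$
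*Consequently, with the same uniformity,*
$$\boxed{\ \min_k\mathcal T_k\ge(c_\kappa-o(1))\,\frac{\log(1/\varepsilon)}{M}\ }\tag{3}$$

The number of agents may be any function of $\varepsilon$, and (2) concerns the first of them to react. An isolated Bayesian agent already adapts in time $O(\Lambda)$, by Lemma 1. Thus, no crowd improves the order of the adaptation time.

The obstacle is rationality, and not the coarseness of the messages.

**Proposition 1 (Coordination removes the barrier).** *Let the agents have identical, informative likelihoods. There is a constant $C_0$ such that, for $\varepsilon\le1/2$ and $N\ge C_0\Lambda/\varepsilon$, some strategy profile gives every agent at most $4$ expected errors in total, before and after the change.*

Under Assumption 2, rationality therefore multiplies the number of errors of a large crowd by a factor of order at least $\log(1/\varepsilon)$.

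**Remark 2 (Comparison with ASL).** Let identical agents with bounded evidence run ASL from uniform beliefs, with a fixed step-size and uniform combination weights. By Hoeffding's inequality, their error probability is $e^{-\Omega(N)}$ at all times except for $O(1)$ steps after the change. Hence $O(\Lambda)$ agents who share beliefs adapt in constant time with error probability $\varepsilon$, which no number of rational agents sharing decisions can do. □

## IV. Large-$N$ Analysis

### A. Periodic Dissent

Consider identical, informative likelihoods on a finite alphabet, and let $M$ be the largest value of $x_{k,i}$. The posterior odds of an isolated agent obey
$$O_0=0,\qquad O_i=\frac{O_{i-1}+\varepsilon}{1-\varepsilon}\,e^{x_{k,i}}.$$
Let $\tau$ be the first time at which $O_\tau>1$ is possible. Then $\tau=\Lambda/M+O(1)$.

Call $\varepsilon$ *generic* if $(1+\varepsilon)e^{\min x}<1-\varepsilon$ and no data sequence gives $O_i=1$ for some $i\le\tau$. Since $O_i$ increases strictly with $\varepsilon$, all small $\varepsilon$ outside a countable set are generic.

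**Theorem 2 (Periodic dissent).** *In this setting, let the agents be myopic Bayesian, fix a generic $\varepsilon$, and put $\nu'=\tau\lceil\nu/\tau\rceil$. Over any fixed horizon, with probability tending to one as $N\to\infty$:*

1. *before time $\nu'$, nobody dissents except at multiples of $\tau$;*
2. *at each multiple of $\tau$ up to $\nu'$, a positive fraction of the agents dissents;*
3. *after time $\nu'$, everybody decides $1$.*

*Moreover,*
$$\boxed{\ \lim_{N\to\infty}\mathcal T_k=\frac{\log(1/\varepsilon)}{2M}+O(1)\ }\tag{4}$$
*and, for $0<z<1$, $\lim_{N\to\infty}\mathbb P(\sigma\le z\Lambda/M)\to z$ as $\varepsilon\to0$ through generic values.*

The environment has no period: the crowd creates it. Suppose that $\kappa=|\min x|/M\le1$. Then Theorem 2 shows that (2) is *attained* for every $z\le1-\kappa$. It also shows that the best constant in (3) lies between $c_\kappa$ and $1/2$.

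### B. Gaussian Data

With unbounded evidence, a larger crowd contains more extreme observers, and its adaptation time can be found exactly.

**Theorem 3 (Gaussian crowds).** *Let the likelihoods be identical across agents and Gaussian with a common variance, with Kullback–Leibler divergence $D>0$. Fix $a>0$ and $\gamma$, and let $N=\lceil\varepsilon^{-a}\rceil$. As $\varepsilon\to0$, uniformly over agents and $\gamma$-rational profiles,*
$$\boxed{\ \mathcal T_k=\Big[\big(\sqrt{1+a}-\sqrt a\big)^2+o(1)\Big]\frac{\log(1/\varepsilon)}{D}\ }\tag{5}$$

The right-hand side is the time that the luckiest agent needs to collect evidence $\Lambda$ on its own. It is of order $\Lambda$ for every $a$, whereas Proposition 1 gives constant time for $a>1$.

## V. Illustrative Examples

The values below come from the formulas, not from simulations.

For the town of Sec. I, $e^M=3/2$ and $\varepsilon=10^{-3}$. The sum $\varepsilon\sum_{j\le u}(1.5/0.999)^j$ first exceeds one at $u=15$, so $\tau=15$. This $\varepsilon$ is generic, because every $O_i$ has the prime $37$ in its denominator.

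Next, let each sensor raise an alarm with probability $0.01$ before the change and $0.1$ after it. Then $M=\log10$, $\kappa\approx0.041$ and $c_\kappa>0.499$. The lower bound (3) and the limit (4) agree to within $0.2\%$ at leading order, and (2) is attained for all $z\le0.95$.

## VI. Conclusion

With bounded evidence, rational agents who share only decisions need time of order $\log(1/\varepsilon)$ to adapt, however many they are. The same decisions, used cooperatively by a large crowd, permit adaptation in constant time. We have not closed the gap between $c_\kappa$ and $1/2$. Our proofs also do not cover incomplete observation graphs, repeated changes, or more than two hypotheses.

## Appendix A: Preliminary Results

Throughout, $\varepsilon$ is small. The constants $C,c>0$ may change between occurrences. They depend only on the fixed parameters, and never on $N$, time, or the strategies. We write $f\lesssim g$ for $f\le\Lambda^Cg$.

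The *age* of a change time $s\le i$ at time $i$ is $u=i-s+1$. Its prior odds are
$$\omega_u\triangleq\frac{\mathbb P(\nu=s)}{\mathbb P(\nu>i)}=\varepsilon(1-\varepsilon)^{-u}.$$
For $R\in\mathcal I_{k,i}$, condition (1) gives
$$\mathbb P_\infty(R)\le\gamma^{-1}\sum_{s\le i}\omega_u\mathbb P_s(R)\qquad\text{if }R\subseteq\{y_{k,i}=1\},\tag{6}$$
$$\mathbb P_s(R)\le(\gamma\varepsilon)^{-1}\mathbb P_\infty(R)\qquad\text{if }R\subseteq\{y_{k,i}=0\},\ s\le i.\tag{7}$$

We use the product structure of public histories, as in [3], [5], [6]. Let $A_k(h_i)$ be the set of seeds and data with which agent $k$ reproduces its own part of $h_i$. The history $h_i$ occurs exactly on $\prod_kA_k(h_i)$. Thus, under every $\mathbb P_s$, the agents' private variables remain independent given the history. Define
$$W_{k,i}(s)\triangleq\frac{\mathbb P_s(A_k(h_i))}{\mathbb P_\infty(A_k(h_i))}=\mathbb E_\infty[e^{S_k(s,i)}|h_i],\qquad W_i(s)\triangleq\prod_kW_{k,i}(s).$$
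The public likelihood ratio $W_i(s)$ is a $\mathbb P_\infty$-martingale of mean one. The posterior odds of agent $k$ at time $i$ are
$$\sum_{s\le i}\omega_u\,\frac{W_{i-1}(s)}{W_{k,i-1}(s)}\,e^{S_k(s,i)}.\tag{8}$$

Let $q_{k,i}(s)\triangleq\mathbb P_s(y_{k,i}=1|h_{i-1})$, $q_{k,i}\triangleq q_{k,i}(\infty)$, and $n_i\triangleq\sum_kq_{k,i}$. From (6) and the definitions,
$$q_{k,i}\le\gamma^{-1}\sum_{s\le i}\omega_uW_{i-1}(s)\,q_{k,i}(s),\tag{9}$$
$$W_{k,i-1}(s)\,q_{k,i}(s)=\mathbb E_\infty\big[e^{S_k(s,i)}\mathbb 1\{y_{k,i}=1\}\,\big|\,h_{i-1}\big].\tag{10}$$

Put $U=\lceil\Lambda^2\rceil$ and fix a constant $K\ge7$. A change time $s$ is *alive* at time $i$ if its age is at most $U$ and $W_{i-1}(s)\ge e^{-\Lambda^3}$. Time $i$ is *calm* if $h_{i-1}$ satisfies:

- **(C1)** $W_{i-1}(s)\le\Lambda^K$ and $W_{i-1}(s)\le\Lambda^KW_{i-2}(s)$ for all ages $2\le u\le U$.
- **(C2)** $W_{i-1}(s)\le\rho^{u/2}$ for all ages $u>U$.
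- **(C3)** For each alive $s$, at most $3\Lambda^3$ agents have $W_{k,i-1}(s)\notin[1/16,16]$.

An agent counted in (C3) for some alive $s$ is called *exceptional* at time $i$.

**Lemma 1 (Calm times).** *Under Assumption 1, every $\gamma$-rational profile has the following properties.*

1. *$\mathbb P_s(y_{1,i}=0)\le2\rho^u/(\gamma\varepsilon)$ for $s\le i$.*
2. *$\mathbb P_\infty(i\text{ is not calm})\le C\Lambda^{2-K}$.*
3. *At a calm time, $q_{k,i}\lesssim\varepsilon$ for every $k$, and the exceptional agents contribute $\lesssim\varepsilon$ to $n_i$.*

*Proof.* 1) Chernoff's bound gives $\mathbb P_s(S_1(s,i)<0)\le\rho^u$ and $\mathbb P_\infty(S_1(s,i)\ge0)\le\rho^u$. Apply (7) to $\{y_{1,i}=0,\,S_1(s,i)\ge0\}$.

2) By Markov's inequality, (C1) fails with probability at most $2U\Lambda^{-K}$.

For (C2), apply (6) to the event that $y_{1,i}=1$ and $S_1(s,i)<0$ for all ages above $U$. This gives
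$$\mathbb P_\infty(y_{1,i}=1)\le\sum_{u>U}\rho^u+\gamma^{-1}\Big(\sum_{u\le U}\omega_u+\sum_{u>U}\omega_u\rho^u\Big)\le C\varepsilon U.$$
Also, $\mathbb E_\infty[W_{i-1}(s);\,y_{1,i-1}=0]=\mathbb P_s(y_{1,i-1}=0)$. By part 1) and Markov's inequality, (C2) fails with probability at most $C\varepsilon U+C\varepsilon^{-1}\sum_{u>U}\rho^{u/2}\le C\varepsilon U$.

For (C3), let
$$\Pi=\prod_k\frac{1+W_{k,i-1}(s)}{2}.$$
This is the average of $\prod_{k\in B}W_{k,i-1}(s)$ over all sets $B$ of agents. Each such product is the likelihood ratio of $h_{i-1}$ when only the agents in $B$ experience the change. Hence $\mathbb E_\infty\Pi=1$.

Now $(1+w)/2\ge\sqrt w$ always, and $(1+w)/2\ge2\sqrt w$ for $w\notin[1/16,16]$. A violation of (C3) at $s$ therefore forces $\Pi\ge e^{-\Lambda^3/2}2^{3\Lambda^3}\ge e^{\Lambda^3}$. So (C3) fails with probability at most $Ue^{-\Lambda^3}$.

3) Insert (C1), (C2) and $W_{i-1}(i)=1$ in (9). There are at most $3U\Lambda^3$ exceptional agents. ∎

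The next lemma changes measure for the first agent to dissent, in the manner of [5, Theorem 1′].

**Lemma 2 (First dissent).** *Let $0<\alpha<1$ and $g_1,\ldots,g_v\ge0$. Say that $s$ is exposed if $n_{s+u-1}>\alpha e^{-g_u}$ for some $u\le v$. For any profile,*
$$\mathbb P_s(\sigma\le v)\le\mathbb P_\infty(s\text{ exposed})+2v\alpha+\sum_k\sum_{u\le v}\mathbb P_s\big(S_k(s,s+u-1)>g_u\big).$$

*Proof.* Continue $h_{s-1}$ with unanimous zeros, and let $\bar q_{k,i},\bar n_i$ be the values along this continuation. Let $E$ be the set of histories $h_{s-1}$ for which $\bar n_{s+u-1}\le\alpha e^{-g_u}$ successively for $u=1,\ldots,v$. Each such inequality gives the next silent step positive probability, so $E$ is well defined.

Outside $E$, either $s$ is exposed, or somebody dissents in the window at a time with $n_i\le\alpha$. Since $E$ depends only on $h_{s-1}$,
$$\mathbb P_s(E^c)=\mathbb P_\infty(E^c)\le\mathbb P_\infty(s\text{ exposed})+v\alpha.\tag{11}$$

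Fix $h_{s-1}\in E$. If $k$ is among the first dissenters, at time $i=s+u-1$, then its private variables make it dissent for the first time at $i$ against the silent continuation. Given $h_{s-1}$, this private event has $\mathbb P_\infty$-probability at most $\bar q_{k,i}$. Changing the measure of agent $k$ alone, its $\mathbb P_s$-probability is at most
$$e^{g_u}\bar q_{k,i}+\mathbb P_s(S_k(s,i)>g_u).$$
Sum over $k$ and $u$. ∎

## Appendix B: Proof of Theorem 1

Take $K=7$. Fix $0<\eta\le(1-z)/3$, and let $z'=z+2\eta$. Steps 1–4 concern histories under $\mathbb P_\infty$, at times up to $\varepsilon^{-2}$.

**Step 1: Refutation is permanent.** Let
$$\mathsf H_i(s)\triangleq\sum_k\Big(\sqrt{q_{k,i}(s)}-\sqrt{q_{k,i}}\Big)^2.$$
The Bhattacharyya coefficient of two Bernoulli laws with means $q,q'$ is at most $\exp\{-(\sqrt q-\sqrt{q'})^2/2\}$. By conditional independence,
$$\sqrt{W_j(s)/W_{i-1}(s)}\;e^{\mathsf H_i(s)/2},\qquad j\ge i,$$
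is a nonnegative supermartingale of mean at most one. By the maximal inequality and a union bound, there is an event $G$ with $\mathbb P_\infty(G)\ge1-\varepsilon$ on which
$$W_j(s)\le\varepsilon^{-10}W_{i-1}(s)\,e^{-\mathsf H_i(s)}\qquad\text{for all }s,i\le\varepsilon^{-2},\ j\ge i.\tag{12}$$
We will also use the following fact. If $q_{k,i}(s)\ge\Gamma q_{k,i}$ for all $k$ in a set $B$, with $\Gamma\ge4$, then
$$\mathsf H_i(s)\ge\frac\Gamma4\sum_{k\in B}q_{k,i}.\tag{13}$$

**Step 2: Frequent dissent has a reason.** Define the *strength*
$$r_i\triangleq\min\{1,\,1+\Lambda^{-1}\log n_i\}-\eta,$$
so that $r_i\le1-\eta$ and $n_i\ge\varepsilon^{1-r_i-\eta}$. A calm time with $r_i\ge\eta$ is called a *check*.

At a check, $n_i\ge\varepsilon^{1-2\eta}$, so by Lemma 1 the non-exceptional agents contribute at least $n_i/2$. Since $\sum_u1/(2u^2)<1$, inequality (9) gives each agent with $q_{k,i}>0$ an age $u$ such that
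$$q_{k,i}(s)\ge\frac{\gamma}{2u^2\omega_uW_{i-1}(s)}\,q_{k,i}.\tag{14}$$
Apply the same pigeonhole argument to the agents. We obtain one change time $s$, of age $u$, and a set $B$ of non-exceptional agents that satisfy (14) for this $s$, with
$$\sum_{k\in B}q_{k,i}\ge\frac{n_i}{4u^2}.\tag{15}$$
Call $s$ the *reason* for the check. It is *recent* if $u\le U$, and *old* otherwise.

By (10) and Assumption 2, $q_{k,i}(s)\le e^{2Mu}q_{k,i}$. Comparing with (14), every reason satisfies
$$W_{i-1}(s)\ge e^{-Cu}.\tag{16}$$
In particular, a recent reason is alive.

**Step 3: A check refutes all reasons close to its own.** Work on $G$. Let $i<i'$ be checks with reasons $s,s'$, and let $u$ and $B$ refer to the check at $i$.

*Both reasons recent.* We claim that
$$s'-s\notin\Big[-\frac{r_i\Lambda}{\kappa M},\ \frac{r_i\Lambda}{M}\Big].\tag{17}$$
Suppose otherwise. Assumption 2 then gives $e^{S_k(s',i)}\ge\varepsilon^{r_i}e^{S_k(s,i)}$.

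By (16) at time $i'$ and (12), we have $W_{i-1}(s')\ge\varepsilon^{10}e^{-CU}$. So either $s'$ is alive at time $i$, or $s'>i$ and $W_{k,i-1}(s')=1$. In both cases, $W_{k,i-1}(s)$ and $W_{k,i-1}(s')$ lie in $[1/16,16]$ for $k\in B$. By (10), (14) and (C1),
$$q_{k,i}(s')\ge\frac{\varepsilon^{r_i}}{256}\,q_{k,i}(s)\gtrsim\varepsilon^{r_i-1}q_{k,i},\qquad k\in B.$$
Since $r_i\le1-\eta$, we may apply (13). With (15), it yields
$$\mathsf H_i(s')\gtrsim\varepsilon^{r_i-1}n_i\ge\varepsilon^{-\eta}.$$
Calmness gives $W_{i-1}(s')\le\Lambda^K$. Thus (12) implies $W_{i'-1}(s')\le\exp(-\varepsilon^{-\eta/2})$, which contradicts (16).

*Both reasons old.* We claim that
$$|s-s'|>\frac{U\log(1/\rho)}{12M}.\tag{18}$$
By (14) and (C2), $q_{k,i}(s)\ge\rho^{-u/3}q_{k,i}$ on $B$. If (18) fails, then (10) and Assumption 2 give
$$q_{k,i}(s')\ge e^{-2M|s-s'|}q_{k,i}(s)\ge\rho^{-u/6}q_{k,i},\qquad k\in B.$$
Hence $\mathsf H_i(s')\ge\rho^{-u/6}\varepsilon/(16u^2)\ge\varepsilon^{-3}$. By (12), $W_{i'-1}(s')\le\exp(-\varepsilon^{-3}/2)$. This contradicts (16), because all ages are at most $\varepsilon^{-2}$.

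**Step 4: Packing.** Use the notion of exposure in Lemma 2 with
$$v=\lfloor z\Lambda/M\rfloor,\qquad\alpha=\Lambda^{-2},\qquad g_u=Mu.$$
Fix $\Lambda^2\le T\le\varepsilon^{-2}/2$. We count, on $G$, the change times $s\le T$ that are exposed by calm times.

If a calm time $i$ exposes the change time of age $u$, then
$$1-r_i-\tfrac32\eta<Mu/\Lambda\le z.$$
Such a time is therefore a check, and it exposes at most $(\Lambda/M)(r_i-(1-z'))_+$ change times.

By (18), there are $O(T/\Lambda^2+1)$ checks with old reasons up to time $T+v$. Together they expose $o(T)$ change times.

For the checks with recent reasons, measure time in units of $\Lambda/M$. Let $\tilde s_i$ be the rescaled reasons, and let $T'=MT/\Lambda+2$. Property (17) has two consequences.

- For $\eta\le t\le1$, the intervals $[\tilde s_i,\tilde s_i+t)$ with $r_i>t$ are disjoint. Hence $\#\{i:r_i>t\}\le T'/t$.
- The intervals $[\tilde s_i,\tilde s_i+r_i)$ with $r_i\ge\kappa$ are disjoint. Indeed, a later reason lies more than $r_i$ to the right of $\tilde s_i$, or more than $r_i/\kappa\ge1$ to its left. Hence $\sum_{r_i\ge\kappa}r_i\le T'$.

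Let $m=\max\{\kappa,1-z'\}$. For $r\le1$,
$$(r-(1-z'))_+\le(1-m)\,r\,\mathbb 1\{r\ge m\}+\int_{1-z'}^m\mathbb 1\{r>t\}\,dt.$$
Summing over these checks gives
$$\sum_i(r_i-(1-z'))_+\le T'\Big(1-m+\log\frac m{1-z'}\Big)=T'F_\kappa(z').$$
So calm times expose at most $T(F_\kappa(z')+o(1))$ of the change times $s\le T$.

**Step 5: Averaging over the change time.** For each $s$, the probability that $[s,s+v-1]$ contains a non-calm time is $O(\Lambda^{-4})$. The last sum in Lemma 2 vanishes by Assumption 2. Therefore, uniformly over the above values of $T$,
$$\frac1T\sum_{s\le T}\mathbb P_s(\sigma\le v)\le F_\kappa(z')+o(1).$$

The law of $\nu$ is the mixture of the uniform laws on $\{1,\ldots,T\}$ with weights $T\varepsilon^2(1-\varepsilon)^{T-1}$. The total weight outside $[\Lambda^2,\varepsilon^{-2}/2]$ tends to zero. Letting $\eta\to0$ proves (2).

Finally, $\mathcal T_k\ge\mathbb E\sigma-1$ and $\int_0^1(1-F_\kappa(z))_+\,dz=c_\kappa$. Fatou's lemma, applied along any sequence of crowds, gives (3). ∎

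## Appendix C: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** We let a few agents report their data, as in [5, footnote 8], and rotate this duty. Form $\lceil1/\varepsilon\rceil$ disjoint teams of $\lceil C\Lambda\rceil$ agents, which are on duty in cyclic order, one per step. Agents on duty decide $\mathbb 1\{x_{k,i}>0\}$, and the others decide $0$.

Compare the fraction of ones in the team with the midpoint of its means under the two hypotheses. Once the fraction exceeds the midpoint, everybody decides $1$ from the next step on. For large $C$, Hoeffding's inequality bounds the error probability of each comparison by $\varepsilon^3$.

The expected numbers of errors of an agent are then at most:

- $1/(1-\varepsilon^3)$ after the change;
- $\mathbb E[1+\varepsilon\nu]=2$ while on duty before the change;
- $\sum_i i\varepsilon^3\,\mathbb P(\nu>i)\le\varepsilon$ from a premature switch.

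Their sum is at most $4$. ∎

**Proof of Theorem 2.** Let $f(s)=\mathbb P_s(O_\tau>1)$. We first show that
$$0<f(\infty)<f(\tau)\le f(s)<1,\qquad s\le\tau.\tag{19}$$
The variable $O_\tau$ increases in each log-likelihood ratio, and these are stochastically larger under hypothesis $1$. This gives $f(\tau)\le f(s)$.

Given $O_{\tau-1}$, which is below one, $\{O_\tau>1\}$ is a threshold event for the last log-likelihood ratio. By genericity it excludes the smallest value, and it is nonempty with positive probability. A nontrivial threshold event is strictly more probable under hypothesis $1$. This proves (19).

Fix the horizon and divide time into blocks of length $\tau$. Consider the following *block rule*: decide $0$ inside the block, and at its last step decide $\mathbb 1\{O_\tau>1\}$, with $O_\tau$ computed from that block's data. In the rest of this proof, constants may depend on $\varepsilon$ and the horizon.

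Suppose that the agents followed the block rule in the first $j$ blocks, and that each fraction of dissenters was sufficiently close to $f(\infty)$. By (19) and the binomial likelihood, $W_{j\tau}(s)\le e^{-cN}$ for all $s\le j\tau$. The factors $W_{k,i-1}(s)^{-1}e^{S_k(s,i)}$ in (8) are bounded independently of $N$.

In block $j+1$, as long as the decisions do not depend on the data, the public likelihood ratios do not move. In particular, they equal one for $s>j\tau$. Thus (8) equals the isolated odds computed from the current block, plus $O(e^{-cN})$. The isolated odds take finitely many values, none equal to one. For large $N$, every agent therefore follows the block rule in block $j+1$.

By the law of large numbers, this induction continues up to the block $j+1$ containing $\nu$. There the fraction of dissenters is close to $f(\nu-j\tau)$, so $W_{\nu'}(\nu)\ge e^{cN}$. By (8), all agents then decide $1$ whatever their data. The public likelihood ratios stay fixed, and this persists to the horizon. Claims 1)–3) follow.

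Part 1) of Lemma 1 applies to every agent and is summable in $u$, uniformly in $N$. By dominated convergence, $\lim_N\mathcal T_k$ exists and differs from $\mathbb E[\nu'-\nu]$ by at most one. Also, $\sigma=\nu'-\nu+1$ with probability tending to one. The law of $\nu'-\nu+1$ is within $O(\varepsilon\tau)$, in total variation, of the uniform law on $\{1,\ldots,\tau\}$. This proves the remaining claims. ∎

## Appendix D: Proof of Theorem 3

Here $x_{k,i}$ is Gaussian with variance $2D$ and mean $\pm D$, and $\rho=e^{-D/4}$. Let $\Sigma_u$ denote a Gaussian variable with mean $uD$ and variance $2uD$.

**Lemma 3 (Dissent is rare).** *In the setting of Theorem 3, for each $\eta>0$, $\sup_i\mathbb P_\infty(n_i>\varepsilon^{1-\eta})=O(\Lambda^{-3})$.*

*Proof.* Let $J=\lceil2a\rceil+1$ and $K=2J+7$. Let $Y_i$ be the total number of dissents during $[i-U,i-1]$. Let $G_i$ be the event that all positive times in $[i-U,i]$ are calm, so that $\mathbb P_\infty(G_i^c)\le C\Lambda^{4-K}$. We first show that, uniformly in $i$ and $m\ge1$,
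$$\mathbb E_\infty[n_i;\,G_i,\,Y_i<m]\lesssim m\varepsilon.\tag{20}$$

Put $\mu=\Lambda^3m$. If $\mu\ge N/2$, then (20) follows from part 3) of Lemma 1. Otherwise, define $\zeta>0$ by $NQ(\zeta)=\mu$, where $Q$ is the standard Gaussian tail. Then $\zeta=O(\sqrt\Lambda)$. Set
$$b_u=(u-1)D+\zeta\sqrt{2D(u-1)}.$$

*(a) Few dissents force small public likelihood ratios.* For $s$ of age $2\le u\le U$, consider the event
$$E_s=G_i\cap\{Y_i<m\}\cap\{W_{i-1}(s)>\Lambda^{2K}e^{\Lambda-b_u}\}.$$
Call agent $k$ *lucky* if $S_k(s,i-1)\ge b_u$. Under $\mathbb P_s$, the number of lucky agents is binomial with mean $\mu$.

On $E_s$, condition (C1) gives $W_{i-2}(s)>\Lambda^Ke^{\Lambda-b_u}$. An agent that decided $0$ throughout $[s,i-2]$ has
$$W_{k,i-2}(s)=\prod_{j=s}^{i-2}\frac{1-q_{k,j}(s)}{1-q_{k,j}}\le2,$$
by part 3) of Lemma 1. If it is also lucky, its odds (8) at time $i-1$ exceed $\Lambda^K/2$, and it must dissent.

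Thus, on $E_s$, every lucky agent contributes to $Y_i$, and there are fewer than $m\le\mu/2$ of them. Hence $\mathbb P_s(E_s)\le e^{-\mu/8}$. Changing measure and using $b_u=O(\Lambda^2)$,
$$\mathbb P_\infty(E_s)\le e^{b_u-\mu/8}\le e^{-c\Lambda^3}.$$
As $n_i\le N$, these events can be discarded in (20).

Put $g_u=\max\{\Lambda,b_u\}-(2K+3)\log\Lambda$. On the rest of $G_i\cap\{Y_i<m\}$, we have
$$\varepsilon W_{i-1}(s)\,e^{g_u}\le\Lambda^{-3},\qquad1\le u\le U.\tag{21}$$

*(b) Small public likelihood ratios force few dissents.* In (9), the change times that are not alive contribute at most $e^{-c\Lambda^2}$. For alive $s$ and non-exceptional $k$, (10) gives
$$q_{k,i}(s)\le16e^{g_u}q_{k,i}+16\,\mathbb E_\infty\big[e^{S_k(s,i)}\mathbb 1\{S_k(s,i)>g_u\}\,\big|\,h_{i-1}\big].$$
By (21), the first terms contribute at most $q_{k,i}/2$ to (9), and can be moved to its left side. Now use (C1), sum over the agents, add the exceptional ones, and take expectations. We obtain
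$$\mathbb E_\infty[n_i;\,G_i,\,Y_i<m]\lesssim\varepsilon+\varepsilon\sum_{u\le U}N\,\mathbb P(\Sigma_u>g_u).$$

If $u\le c\Lambda$ with $c$ small enough, then $g_u\ge\Lambda/2$ gives $N\,\mathbb P(\Sigma_u>g_u)\le1$. For larger $u$,
$$\frac{g_u-uD}{\sqrt{2uD}}\ge\zeta-\Delta,\qquad\Delta=O\Big(\frac{\log\Lambda}{\sqrt\Lambda}\Big).$$
The Gaussian hazard rate is at most $\zeta+1$ on $(-\infty,\zeta]$. Thus
$$NQ(\zeta-\Delta)\le\mu\,e^{\Delta(\zeta+1)}\lesssim m.$$
This proves (20).

*(c) Iteration.* Let $\pi(m)=\sup_i\mathbb P_\infty(Y_i\ge m)$ and $m'=\max\{1,m\sqrt\varepsilon\}$. Apply (20) at each of the $U$ times in the window. A union bound and Markov's inequality give
$$\pi(m')\le U\pi(m)+C\Lambda^{6-K}+\varepsilon^{1/3}.$$
Start from $\pi(NU+1)=0$. After $J$ iterations the argument equals one, so $\pi(1)=O(\Lambda^{2J+4-K})=O(\Lambda^{-3})$. The lemma follows from (20) with $m=1$ and Markov's inequality. ∎

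Let $v^\star=(\sqrt{1+a}-\sqrt a)^2$. It is the root in $(0,1)$ of $(1-v^\star)^2/(4v^\star)=a$. All estimates below are uniform in $s$.

**Lower bound.** Fix $0<v_0<v^\star$, and choose $\eta>0$ so small that $v_0<1-2\eta$ and $(1-2\eta-v_0)^2/(4v_0)>a$. Apply Lemma 2 with
$$v=\lfloor v_0\Lambda/D\rfloor,\qquad\alpha=\Lambda^{-2},\qquad g_u=(1-2\eta)\Lambda.$$
By Lemma 3, the probability of exposure is $O(\Lambda^{-2})$. The last sum in Lemma 2 is at most
$$Nv\,\varepsilon^{(1-2\eta-v_0)^2/(4v_0)}\to0.$$
Therefore $\mathbb P_s(\sigma\le v)\to0$, and $\mathcal T_k\ge(v_0-o(1))\Lambda/D$.

**Upper bound.** Fix $v^\star<v_1<1$ and let $v=\lceil v_1\Lambda/D\rceil$. Choose $\eta\in(0,1)$ so small that $(1+\eta-v_1)^2/(4v_1)<a$, and put $g=(1+\eta)\Lambda$. Then $N\,\mathbb P(\Sigma_v\ge g)$ grows as a power of $1/\varepsilon$. We can thus choose a set $B$ of agents with
$$\Lambda\le|B|\,\mathbb P(\Sigma_v\ge g)\le\Lambda+1.$$

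With $\mathbb P_s$-probability at least $1-e^{-\Lambda}$, some $\ell\in B$ has $S_\ell(s,s+v-1)\ge g$. By (7) and a change of measure,
$$\sum_{\ell\in B}\mathbb P_s\big(S_\ell(s,s+v-1)\ge g,\ y_{\ell,s+v-1}=0\big)\le\frac{e^{-g}}{\gamma\varepsilon}(\Lambda+1)\to0.$$
Hence $\mathbb P_s(\sigma\le v)\to1$.

Let $R_0$ be the public event that somebody dissents in $[s,s+v-1]$, and that the first such time $j$ has $n_j\le\varepsilon^{1-\eta}$. Then $\mathbb P_\infty(R_0)\le v\varepsilon^{1-\eta}$. On the other hand, apply (11) with $\alpha=\varepsilon^{1-\eta}$ and $g_u=0$. Together with Lemma 3 and $\mathbb P_s(\sigma\le v)\to1$, it gives $\mathbb P_s(R_0)\to1$.

Now fix an agent $k$ and a time $i\ge s+v+4\eta\Lambda/D$. Let
$$R=R_0\cap\{S_k(s+v,i)\ge2\eta\Lambda\}.$$
By Chebyshev's inequality, $\mathbb P_s(R)\to1$ uniformly in $i$. The data from time $s+v$ on are independent of $R_0$, so $\mathbb P_\infty(R)\le v\varepsilon^{1-\eta}\varepsilon^{2\eta}$. By (7),
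$$\mathbb P_s(R,\ y_{k,i}=0)\le v\varepsilon^\eta/\gamma\to0.$$
Thus $\mathbb P_s(y_{k,i}=0)\to0$ uniformly over these times.

By part 1) of Lemma 1, ages above $2\Lambda/\log(1/\rho)$ contribute $O(1)$ to $\mathcal T_k$. It follows that
$$\mathcal T_k\le(v_1+4\eta+o(1))\,\Lambda/D.$$
Letting $\eta\to0$ and $v_0,v_1\to v^\star$ proves (5). ∎
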